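\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}

\title{\textbf{How Few DIF-Free Items Are Enough?\\ A Fourth-Root Law for Identification without Anchor Items}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analysis of differential item functioning (DIF) must separate item bias from group differences in the latent trait. When no anchor item is known, this can be done by choosing, among equivalent models, the one whose DIF effects have the smallest $L_1$ norm. Chen, Li, Ouyang and Xu, who proposed this condition, noted that a few DIF-free items suffice when DIF is balanced. They also suggested that an $L_p$ norm with $p<1$ should need fewer, being closer to the $L_0$ norm. This paper determines how many are needed and which loss function needs the fewest. We consider $n$ DIF items whose effects are drawn from a symmetric unimodal density. The $L_p$ condition then requires of order $n^{p/2}$ DIF-free items for $p>1/2$, $n^{1/4}(\log n)^{3/4}$ for $p=1/2$, and $n^{(1-p)/(3-2p)}$ for $p<1/2$. Lowering $p$ therefore helps down to $1/2$ and hurts below it. In each case we obtain the limiting probability of identification. Our main theorem covers all continuous concave losses. For a regularly varying number $m_n$ of DIF-free items, some fixed loss identifies the true model with probability tending to one if and only if $\sum_n n^{-1/2}m_n^{-2}<\infty$. Thus $n^{1/4}(\log n)^{b}$ DIF-free items are enough exactly when $b>1/2$. The square-root loss, on which the alignment method is based, is optimal up to a logarithmic factor. The results hold for latent traits of any fixed dimension.
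\end{abstract}

\section{Introduction}

Test scores can be compared across groups only if the items relate to the measured trait in the same way in each group. An item that does not is said to show differential item functioning (DIF). Because the trait is unobserved, a difference between the group means cannot be distinguished from a matching shift in all the DIF effects. Every DIF analysis therefore needs a rule that fixes this shift.

The classical rule is to name some anchor items and declare them DIF-free. When such items are unknown, they may be sought by item purification \citep{kopf}, regularized estimation \citep{belzak} or robust scaling \citep{halpin}; see \citet{wallin} for a review. \citet{chen} stated an explicit identification condition, the minimal $L_1$ (ML1) condition, under which the true DIF effects have the smallest $L_1$ norm among all equivalent models. It holds whenever the DIF-free items carry most of the total absolute discrimination. They also observed that it can hold with only a few DIF-free items if positive and negative effects are about equally common. For tests that are not sparse enough, they proposed studying an $L_p$ norm with $p<1$, which approximates the number of non-zero effects more closely. A smoothed version of the case $p=1/2$ is widely used in the alignment method \citep{asparouhov}, and \citet{robitzsch} compared other powers by simulation.

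These remarks raise a question. How few DIF-free items are enough when DIF is balanced, and which loss function needs the fewest?

This paper answers the question for a test with $n$ DIF items whose effects are random, symmetric and unimodal. First, we find the critical number of DIF-free items for every $p\in(0,1]$, together with its limit law. Its exponent falls from $1/2$ at $p=1$ to $1/4$ at $p=1/2$, and then rises towards $1/3$ as $p$ approaches zero. Second, we find the critical number for every concave loss whose derivative is square integrable near zero. In particular, the SCAD, MCP and capped $L_1$ losses need the same order as the $L_1$ loss. Third, we give an integral test that decides whether any continuous concave loss succeeds with a given number of DIF-free items. None improves on the exponent $1/4$, and the best power of the logarithm is also determined.

Section~\ref{sec:model} describes the model. Section~\ref{sec:results} states the results and gives an exact algorithm for the corresponding estimator. Section~\ref{sec:related} covers related works and extensions, and Section~\ref{sec:dis} discusses limitations. All proofs are in the Appendix.

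\section{A MIMIC Formulation with Random DIF}\label{sec:model}

\subsection{Measurement and Structural Models}

Each of $N$ respondents gives binary responses $Y_{ij}$ to $J$ items. Respondent $i$ belongs to group $x_i\in\{0,1\}$ and has a latent trait $\theta_i\in\R^q$. In the multiple indicators, multiple causes (MIMIC) model, responses are independent given $(\theta_i,x_i)$, and
\[
P(Y_{ij}=1\mid\theta_i,x_i)=\frac{\exp(a_j^\top\theta_i+d_j+\gamma_jx_i)}{1+\exp(a_j^\top\theta_i+d_j+\gamma_jx_i)}.
\]
Given $x_i$, the trait is normal with mean $\beta x_i$. Its covariance matrix is the identity in group 0 and is free in group 1. Item $j$ is DIF-free if $\gamma_j=0$. The dimension $q$ is fixed, and $q=1$ gives the model of \citet{chen}.

\subsection{Model Identifiability}

For any $c\in\R^q$, the parameters $\beta+c$ and $\gamma_j-a_j^\top c$ give the same response distribution as $\beta$ and $\gamma_j$. We choose among these models by means of a loss function.

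Throughout, a \emph{loss} is an even, continuous function $\rho$ with $\rho(0)=0$ that is concave and nondecreasing on $[0,\infty)$ and is not identically zero. Its right derivative on $(0,\infty)$ is denoted by $\rho'$. The true parameters satisfy the \emph{minimal loss condition} if
\begin{equation}\label{eq:ML}
h(0)<h(c)\ \text{ for all }c\ne0,\qquad\text{where }h(c)=\sum_{j=1}^J\rho(\gamma_j-a_j^\top c).
\end{equation}
For $\rho(x)=|x|$ this is the ML1 condition. Continuity of $\rho$ is what allows the criterion to be applied to estimated parameters; see Proposition~\ref{prop:est}. It excludes the $L_0$ loss, which cannot distinguish a small estimation error from a DIF effect.

\subsection{Balanced DIF Effects}

Let $J=n+m$, where the first $n$ items have DIF and the last $m\ge1$ are DIF-free. The analyst does not know which are which.

\begin{assumption}\label{ass}
The discrimination vectors $a_1,\dots,a_J$ are independent copies of a vector $a$ such that $\|a\|\le A$ for some $A\geq1$ and $\Sigma=E(aa^\top)$ is positive definite. Independently of them, $\gamma_1,\dots,\gamma_n$ are independent copies of a variable $\gamma$ with density $f$. This density is even, Lipschitz, and nonincreasing on $[0,\infty)$, and $f(x)<f(0)$ for $x\neq0$.
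\end{assumption}

Normal, Laplace, logistic and Cauchy effects are all allowed, as is the one-parameter model $a\equiv1$. We write $\pi_\rho(n,m)$ for the probability that \eqref{eq:ML} holds. It is nondecreasing in $m$. This probability refers to the item parameters and does not involve $N$, so a failure of \eqref{eq:ML} is not repaired by collecting more responses. Assumption~\ref{ass} is in force in all three theorems, and limits there are taken as $n\to\infty$.

\section{Main Results}\label{sec:results}

\subsection{The Minimal $L_p$ Condition}

Let $\rho(x)=|x|^p$ with $0<p\le1$. Table~\ref{tab} defines a scale $c_n$, a critical number $m_n^*=nc_n^{2-p}$, and a constant $v_p$.

\begin{table}[h]
\centering
\caption{Critical number of DIF-free items for the $L_p$ loss.}\label{tab}
\begin{tabular}{llll}
\toprule
Power & Scale $c_n$ & Critical number $m_n^*$ & Constant $v_p$\\
\midrule
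$1/2<p\le1$ & $n^{-1/2}$ & $n^{p/2}$ & $p^2E|\gamma|^{2p-2}$\\
$p=1/2$ & $(n^{-1}\log n)^{1/2}$ & $n^{1/4}(\log n)^{3/4}$ & $f(0)/4$\\
$0<p<1/2$ & $n^{-1/(3-2p)}$ & $n^{(1-p)/(3-2p)}$ & $f(0)\int_\R(|u|^p-|u-1|^p)^2du$\\
\bottomrule
\end{tabular}
\end{table}

Put $H=\min(1,p+1/2)$ and $\lambda=-p\int_0^\infty x^{p-1}f'(x)\,dx$. Let $G_p$ be the continuous centered Gaussian process on $\R^q$ with $G_p(0)=0$ and
\[
E\{G_p(t)-G_p(t')\}^2=v_p\,E|a^\top(t-t')|^{2H}.
\]
It is linear in $t$ for $p\ge1/2$. For $p<1/2$ and $q=1$, it is a multiple of fractional Brownian motion. Define
\[
\Lambda_p=\sup_{t\ne0}\frac{G_p(t)-\lambda\,t^\top\Sigma t}{E|a^\top t|^p}.
\]

\begin{theorem}\label{thm:p}
Let $\rho(x)=|x|^p$ with $0<p\le1$. Then $0<\Lambda_p<\infty$ almost surely. If $m_n/m_n^*\to x\in[0,\infty]$ and $P(\Lambda_p=x)=0$, then
\[
\pi_\rho(n,m_n)\to P(\Lambda_p\le x).
\]
In particular, the limit is $0$ if $m_n/m_n^*\to0$ and is $1$ if $m_n/m_n^*\to\infty$.
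\end{theorem}

For $a\equiv1$ and $p\ge1/2$, the supremum can be evaluated. With $Z$ standard normal and $0^0=1$,
\[
\Lambda_p\overset{d}{=}\frac{(1-p)^{1-p}}{(2-p)^{2-p}}\;\lambda^{p-1}\big(\sqrt{v_p}\,|Z|\big)^{2-p}.
\]

The exponent of $m_n^*$ has its unique minimum at $p=1/2$. For example, with $m_n\sim n^{0.3}$ the probability of identification tends to one for $1/4<p<3/5$. It tends to zero both for $p>3/5$ and for $p<1/4$.

The reversal has a simple explanation. A shift of size $r$ costs about $mr^p$ on the DIF-free items and, on average, about $nr^2$ on the DIF items. It can gain by chance in two ways. An imbalance in the signs of the large effects gives a gain of order $r\sqrt n$. Clustering among the roughly $nr$ effects within distance $r$ of zero gives a gain of order $r^p\sqrt{nr}$. For $p<1/2$ the second gain dominates, and the loss mistakes a chance cluster of small effects for an anchor set.

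\subsection{General Losses and the Fourth-Root Law}

We next ask whether a loss outside the power family can do better. For a large class of losses the critical number has a closed form.

\begin{theorem}\label{thm:L2}
Let $\rho$ be a loss with $\int_0^1\rho'(x)^2dx<\infty$. Then $\pi_\rho(n,m_n)\to1$ if and only if $m_n\rho(n^{-1/2})\to\infty$. If $m_n\rho(n^{-1/2})\to0$, then $\pi_\rho(n,m_n)\to0$.
\end{theorem}

Every loss with a finite slope at zero therefore has critical number $\sqrt n$. This includes the SCAD, MCP, capped $L_1$ and $\log(1+|x|)$ losses with fixed tuning constants.

Our main result places no restriction on the loss. Recall that a positive sequence $(m_n)$ is regularly varying with index $\vartheta$ if $m_{\lfloor tn\rfloor}/m_n\to t^\vartheta$ for every $t>0$.

\begin{theorem}\label{thm:main}
Let $(m_n)$ be a regularly varying sequence of positive integers, and consider the series
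\begin{equation}\label{eq:series}
\sum_{n=1}^\infty\frac{1}{\sqrt n\;m_n^2}.
\end{equation}
\begin{itemize}
\item[(a)] If it converges, there is a loss $\rho$ with $\pi_\rho(n,m_n)\to1$. This loss does not depend on $f$, $q$ or the law of $a$.
\item[(b)] If it diverges, then $\liminf_n\pi_\rho(n,m_n)=0$ for every loss $\rho$.
\end{itemize}
\end{theorem}

Part (b) holds for each density $f$ separately. Choosing the loss with full knowledge of the distribution of the DIF effects therefore does not help.

\begin{corollary}\label{cor}
If $m_n=O\{n^{1/4}(\log n)^{1/2}\}$, then $\liminf_n\pi_\rho(n,m_n)=0$ for every loss. For $1/2<b\le1$, the loss
\begin{equation}\label{eq:logloss}
\rho(x)=\int_0^{\min(|x|,1)}\frac{du}{\sqrt u\,\{\log(e^2/u)\}^{b}}
\end{equation}
has $\pi_\rho(n,m_n)\to1$ if and only if $m_n/\{n^{1/4}(\log n)^b\}\to\infty$.
\end{corollary}

The square root is thus within a factor $(\log n)^{1/4}$ of a level at which every loss fails. It is not exactly optimal, since \eqref{eq:logloss} improves on it when $b<3/4$.

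\subsection{Parameter Estimation}

\citet{chen} pointed out that a concave loss makes their second estimation step non-convex. In their setting, $q=1$, this step can still be solved exactly in $O(J^2)$ operations by trying each item as the anchor.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{itemize}
\item[] \textbf{Step 1:} Compute marginal maximum likelihood estimates $\tilde a_j,\tilde\gamma_j,\tilde\beta$ under the working constraint $\gamma_1=0$.
\item[] \textbf{Step 2:} Choose $\hat k$ to minimize $\sum_j\rho(\tilde\gamma_j-\tilde a_j\tilde\gamma_k/\tilde a_k)$ over the items $k$ with $\tilde a_k\neq0$. Put $\hat c=\tilde\gamma_{\hat k}/\tilde a_{\hat k}$.
\item[] \textbf{Output:} $\hat\gamma_j=\tilde\gamma_j-\tilde a_j\hat c$ and $\hat\beta=\tilde\beta+\hat c$.
\end{itemize}

\begin{prop}\label{prop:est}
The value $\hat c$ minimizes $\sum_j\rho(\tilde\gamma_j-\tilde a_jc)$ over $\R$. Fix a test with all $a_j\ne0$. Suppose that, as $N\to\infty$, Step 1 is consistent for the equivalent model with $\gamma_1=0$. If \eqref{eq:ML} holds, then $P(\gamma_{\hat k}=0)\to1$ and the output is consistent. If $h(c)<h(0)$ for some $c$, then $P(\gamma_{\hat k}=0)\to0$.
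\end{prop}

This elementary result gives the theorems their statistical meaning. The failures established in their proofs are all of the strict kind, $h(c)<h(0)$. Above the critical number, a large sample of respondents leads to a DIF-free anchor. Below it, the selected anchor has DIF, and the estimated effect of every DIF-free item stays away from zero.

\section{Related Works and Extensions}\label{sec:related}

\subsection{Related Works}

The closest work is \citet{chen}, whose Proposition 1 characterizes the ML1 condition through the signs of the effects. For $q=1$, the case $p=1$ of Theorem~\ref{thm:p} follows from it and the central limit theorem. Concave losses are also used to rotate factor loadings \citep{jennrich}. In that setting, \citet{liu} remark that the analog of \eqref{eq:ML} is more likely to hold for smaller $p$. Theorem~\ref{thm:p} shows where this intuition stops being correct for the DIF problem.

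Condition \eqref{eq:ML} is an exact recovery condition in the sense of compressed sensing, with a null space of dimension $q$. For recovery of all vectors of a given sparsity, lowering $p$ never hurts \citep{gribonval}. \citet{wang} showed that this monotonicity fails for recovery of all vectors with a given support and sign pattern. For nearly square Gaussian matrices, they found that the $L_1$ loss tolerates a fraction of non-zero entries tending to one, whereas every $p<1$ tolerates $2/3$. Their result concerns the worst magnitudes and does not separate the powers below one. Neither does the noiseless phase transition that \citet{zheng} obtained by replica analysis, for a null space of dimension proportional to $J$. \citet{gao} observed that $L_p$ estimation can succeed with a minority of exact observations when the others are sufficiently scattered.

In robust regression, \citet{dorsi} showed that in fixed dimension the Huber estimator is consistent when the number of inliers is of larger order than $\sqrt n$. The exponent $1/4$ has appeared in estimation with unknown unequal variances \citep{valiant}. More recently, \citet{compton} gave polynomial-time guarantees for regression in dimension $q$ when the number of accurate observations well exceeds $q^{3/4}n^{1/4}$. They suggest that the noiseless version of their problem is computationally hard below this level. The obstruction in Theorem~\ref{thm:main} is of a different kind. It concerns the global minimizer of every concave loss, and it is present for $q=1$, where computation is easy.

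The local analysis behind Theorem~\ref{thm:p} belongs to the theory of nonregular M-estimators. We use the localization method of \citet{kim}. The change in the convergence rate of $L_p$ regression at $p=1/2$ is known \citep[see][]{lai}, and we do not claim the scales $c_n$ as new. To our knowledge, the critical numbers and their limit laws for $p<1$ are new, as are Theorem~\ref{thm:L2} for general losses and Theorem~\ref{thm:main}.

\subsection{Extensions}

\paragraph{Robust regression.} Suppose that $y_j=a_j^\top c_0+\gamma_j$, where $m$ of the errors are exactly zero. Then \eqref{eq:ML} says that $c_0$ is the unique minimizer of $\sum_j\rho(y_j-a_j^\top c)$. The three theorems are therefore also exact recovery thresholds for regression with a concave loss.

\paragraph{Several groups or covariates.} \citet{chen} impose their condition separately for each focal group or covariate. Suppose that there are finitely many of these, each satisfying Assumption~\ref{ass} with its own set of $m_n$ DIF-free items. Theorem~\ref{thm:main} then holds for the joint condition. Part (a) follows from a union bound, and part (b) from any one component.

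\paragraph{Other DIF distributions.} Neither balance nor unimodality can simply be dropped. Take $a\equiv1$. If the density of the effects is $f(\cdot-b)$ with $b\ne0$, then shifting by $b$ saves $n\{D(b)+o_P(1)\}$ on the DIF items, where $D(b)>0$ by Lemma~\ref{lem:drift}. Every loss then needs $m$ of order $n$. Next, suppose that $\rho$ is not a multiple of $|x|$, so that $\rho(2b)<2\rho(b)$ for some $b$. If the effects are $\pm b$ with equal probabilities, then shifting by $b$ saves $n\{\rho(b)-\rho(2b)/2+o_P(1)\}$. Again $m$ must be of order $n$, whereas the $L_1$ loss still needs only the order $\sqrt n$.

\section{Discussion}\label{sec:dis}

We have determined how many DIF-free items a minimal loss condition needs under balanced, unimodal DIF. Replacing the $L_1$ loss by the square root lowers the requirement from $n^{1/2}$ to $n^{1/4}$, up to logarithms, and no continuous concave loss lowers the exponent further. This gives a reason for the power used in the alignment method.

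The results have three limitations. First, the loss is held fixed as the test grows, which is the situation of a method without a tuning parameter. Theorem~\ref{thm:main}(b) does not apply to losses tuned to $n$ or $N$. Indeed, for a fixed unidimensional test with $m\ge2$ and distinct non-zero ratios $\gamma_j/a_j$, condition \eqref{eq:ML} holds for all sufficiently small $p$. Second, the results are asymptotic and we report no simulations. The exponents for $p<1/2$ lie between $1/4$ and $1/3$, so constants may decide the comparison at ordinary test lengths. Third, we have studied identification and consistency only. Valid tests and confidence intervals near the threshold, with $N$ and $J$ growing together, remain to be developed.

\appendix
\numberwithin{equation}{section}
\bigskip
\noindent{\Large Appendix}

\section{Preliminary Lemmas}

The letters $C$ and $\kappa$ denote positive constants that may depend on $\rho$, $f$ and the law of $a$, and may change between lines. Define
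\[
S_n(c)=\sum_{j\le n}\{\rho(\gamma_j)-\rho(\gamma_j-a_j^\top c)\},\qquad W_m(c)=\sum_{j>n}\rho(a_j^\top c),
\]
and $S_n^\circ=S_n-ES_n$. Condition \eqref{eq:ML} says that $S_n(c)<W_m(c)$ for all $c\ne0$.

Concavity gives $|\rho(x)-\rho(y)|\le\rho(x-y)$. For $x>0$ and $t\ge0$, it also gives $x\rho'(x)\le\rho(x)$ and $\min(1,t)\rho(x)\le\rho(tx)\le\max(1,t)\rho(x)$. Since $\min(1,t)\ge t^2/A^2$ on $[0,A]$,
\begin{equation}\label{eq:W}
A^{-2}\lambda_{\min}\Big(\sum_{j>n}a_ja_j^\top\Big)\rho(\|c\|)\le W_m(c)\le Am\,\rho(\|c\|),
\end{equation}
where $\lambda_{\min}$ denotes the smallest eigenvalue. Every loss is a mixture of capped $L_1$ losses:
\[
\rho(x)=\int\varphi_s(x)\,\mu(ds),\qquad\varphi_s(x)=\min(|x|,s),
\]
where $\mu$ is the measure on $(0,\infty]$ with $\mu((x,\infty])=\rho'(x)$. Outside at most three points, $\varphi_s$ has derivative $\psi_s(x)=\sgn(x)1\{|x|<s\}$.

\begin{lemma}\label{lem:drift}
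Let $D(b)=E\{\rho(\gamma-b)-\rho(\gamma)\}$ and $\lambda=-\int_0^\infty\rho'f'$. Then $0<\lambda<\infty$, $D(b)>0$ for $b\ne0$, and $ES_n(c)=-n\lambda\,c^\top\Sigma c\,\{1+o(1)\}$ as $c\to0$. Moreover,
\[
ES_n(c)\le-\kappa n\|c\|^2\ \text{ for }\|c\|\le1,\qquad ES_n(c)\le-\kappa n\rho(\|c\|)\ \text{ for }\|c\|\ge1.
\]
\end{lemma}

\begin{proof}
Let $D_s$ be the function $D$ for the loss $\varphi_s$, so that $D=\int D_s\,\mu(ds)$. With $f(\pm\infty)=0$,
\[
D_s'(b)=\int_0^s\{f(b-x)-f(b+x)\}dx,\qquad D_s''(b)=2f(b)-f(b-s)-f(b+s).
\]
Thus $D_s'\ge0$ on $[0,\infty)$. Also $|D_s''|\le C\min(s,1)$, which is $\mu$-integrable. It follows that $D$ is even, twice continuously differentiable and nondecreasing on $[0,\infty)$, with
\[
D''(0)=2\int\{f(0)-f(s)\}\mu(ds)=2\lambda\in(0,\infty).
\]
Hence $D(b)\sim\lambda b^2$ at zero, and $D>0$ elsewhere. As $b\to\infty$, the ratio $D(b)/\rho(b)$ has a positive limit. For bounded $\rho$ this follows from monotonicity. For unbounded $\rho$ the limit is one, by dominated convergence.

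Now $ES_n(c)=-nED(a^\top c)$, which gives the expansion. Since $a$ is bounded and $\Sigma$ is positive definite, there is $\delta\in(0,1)$ with $P(|a^\top u|\ge\delta)\ge\delta$ for all unit vectors $u$. So $ES_n(c)\le-n\delta D(\delta\|c\|)$, which gives both inequalities.
\end{proof}

Write $\nu_n(g)=\sum_{j\le n}\{g(a_j,\gamma_j)-Eg(a,\gamma)\}$. We use the maximal inequality for VC classes \citep[Theorems 2.6.7 and 2.14.1 and Lemma 2.6.18]{vw} in the following form. For any square-integrable real function $w(a,\gamma)$,
\begin{equation}\label{eq:VC}
E\,Y(w)\le C\sqrt{nEw^2},\qquad Y(w)=\sup_B|\nu_n(w1_B)|.
\end{equation}
Here $B$ ranges over $\R^{q+1}$ and its open and closed half-spaces, and $C$ depends only on $q$. For $r\ge0$, put
\[
T_r=\sum_{j\le n}a_j\sgn(\gamma_j)\rho'(|\gamma_j|\vee r),\qquad V(r)=E\rho'(|\gamma|\vee r)^2.
\]

\begin{lemma}\label{lem:fluct}
For every loss and every $r>0$,
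\begin{align}
E\sup_{c\ne0}|S_n^\circ(c)|/\rho(\|c\|)&\le C\sqrt n,\label{eq:global}\\
E\sup_{\|c\|\le r}|S_n^\circ(c)-c^\top T_r|&\le C\sqrt{nr}\,\rho(r),\label{eq:linear}\\
E\sup_{\|c\|\le r}|S_n^\circ(c)|&\le C\sqrt n\,\big\{\sqrt r\rho(r)+r\sqrt{V(r)}\big\}.\label{eq:local}
\end{align}
\end{lemma}

\begin{proof}
Let $g_{s,c}=\varphi_s(\gamma)-\varphi_s(\gamma-a^\top c)$, so that $S_n^\circ(c)=\int\nu_n(g_{s,c})\mu(ds)$. We have two representations, the first for finite $s$:
\[
g_{s,c}=\int_0^s\big[1\{|\gamma-a^\top c|\le v\}-1\{|\gamma|\le v\}\big]dv=\int_0^1c^\top a\,\psi_s(\gamma-ua^\top c)\,du.
\]
The bracket and the factor $\psi_s$ are each a signed sum of at most four indicators of sets $B$ as in \eqref{eq:VC}. Writing $a^{(k)}$ for the coordinates of $a$, we obtain
\[
|\nu_n(g_{s,c})|\le4\min(s,\|c\|)\Big\{Y(1)+\sum_kY(a^{(k)})\Big\}.
\]
Integrating with respect to $\mu$ proves \eqref{eq:global}.

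Now let $\|c\|\le r$. If $s\le r$, the bracket vanishes outside the event $\{|\gamma|\le(A+1)r\}$, which has probability at most $Cr$. Taking its indicator as $w$ gives
\begin{equation}\label{eq:smalls}
E\sup_{\|c\|\le r}|\nu_n(g_{s,c})|\le Cs\sqrt{nr}.
\end{equation}
If $s>r$, the difference $\psi_s(\gamma-ua^\top c)-\psi_s(\gamma)$ vanishes unless $\gamma$ is within $Ar$ of $\{0,s,-s\}$. This event also has probability at most $Cr$. Taking $w$ to be its indicator times $a^{(k)}$ gives
\[
E\sup_{\|c\|\le r}\big|\nu_n(g_{s,c})-c^\top\nu_n\{a\psi_s(\gamma)\}\big|\le Cr\sqrt{nr}.
\]
By symmetry $E\{a\psi_s(\gamma)\}=0$, so $\int_{(r,\infty]}\nu_n\{a\psi_s(\gamma)\}\mu(ds)=T_r$. Integrating the two bounds proves \eqref{eq:linear}. Finally, \eqref{eq:local} follows from $E\|T_r\|^2\le A^2nV(r)$.
\end{proof}

For a positive sequence $c_n\to0$, write $X_n(t)=S_n^\circ(c_nt)/(nc_n^2)$.

\begin{lemma}\label{lem:loc}
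Suppose that $E\sup_{\|t\|\le u}|X_n(t)|\le Cu^{3/2}$ for $1\le u\le2/c_n$. Then, for $R\ge1$,
\[
\limsup_nP\{S_n(c)\ge0\text{ for some }\|c\|\ge Rc_n\}\le CR^{-1/2}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:drift} and \eqref{eq:global}, with probability tending to one $S_n(c)<0$ for all $\|c\|\ge1$. Cover the remaining values $c=c_nt$ by the shells $u/2\le\|t\|\le u$, where $u=2^iR\le2/c_n$ and $i\geq1$. In such a shell, $S_n(c)\ge0$ with $\|c\|\le1$ implies $X_n(t)\ge\kappa u^2$. By Markov's inequality this has probability at most $Cu^{-1/2}$. Now sum over $i$.
\end{proof}

The next lemma is a standard device for processes with stationary increments; compare \citet{molchan}.

\begin{lemma}\label{lem:argmax}
Let $(G_i)_{|i|\le L}$ be centered and jointly Gaussian, with $G_0=0$. If $E(G_i-G_k)^2$ depends only on $|i-k|$, then $P(G_i<0\text{ for all }i\ne0)\le1/(L+1)$.
\end{lemma}

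\begin{proof}
For $0\le k\le L$, the vector $(G_i-G_k)_{0\le i\le L}$ has the same law as $(G_{i-k})_{0\le i\le L}$. So the event that $G_k$ is the strict maximum of $G_0,\dots,G_L$ is at least as likely as the event in the statement. These $L+1$ events are disjoint.
\end{proof}

The last lemma is a failure criterion for an arbitrary loss. Fix $x_0>0$ with $f(x_0)>0$ and $\rho'(x_0)>0$, and put
\[
U(r)=\int_r^{x_0}\rho'(x)^2dx.
\]
The equation $U(r)=nr^2$ has a unique root $\bar c_n$ in $(0,x_0)$, and $\bar c_n$ decreases to zero.

\begin{lemma}\label{lem:fail}
If $m_n\rho(\bar c_n)/U(\bar c_n)\to0$ along a subsequence, then $\pi_\rho(n,m_n)\to0$ along that subsequence.
\end{lemma}

\begin{proof}
We first compare second moments. Define
\[
Q(z,y)=\int_\R\{\rho(x)-\rho(x-z)\}^2f(x+y)\,dx,\qquad Q_-(z)=\int_0^\infty\{\rho(x+|z|)-\rho(x)\}^2f(x)\,dx,
\]
and $Q(z)=Q(z,0)$. The function $Q(z)$ is even, and $Q_-(z)$ is nondecreasing in $|z|$.

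Let $z>0$. In $Q(z)$, the range $x<0$ contributes exactly $Q_-(z)$, and the range $0<x<z/2$ contributes at most $Q_-(z)$. The reflection $x\mapsto z-x$ shows that the range $x>z/2$ contributes no more than the range $x<z/2$. Also $\rho(x+z)-\rho(x)\ge z\rho'(x+z)$ for $x>0$. Thus, for $0<|z|<x_0$,
\begin{equation}\label{eq:Q}
f(x_0)z^2U(|z|)\le Q_-(z)\le Q(z)\le4Q_-(z).
\end{equation}
We also have
\begin{equation}\label{eq:shift}
|Q(z,y)-Q(z)|\le C|y|\,Q(z)\qquad\text{for }|z|\le x_0/2.
\end{equation}
Indeed, on $|x|\le x_0$ we have $|f(x+y)-f(x)|\le C|y|f(x)$. On $|x|>x_0$ the squared difference is at most $z^2\rho'(x_0/2)^2$, which is at most $CQ(z)$ by \eqref{eq:Q}. For that range it remains to use $\int|f(x+y)-f(x)|dx\le2f(0)|y|$.

Fix a unit vector $\omega$, an integer $L\ge1$, and $0<\eta\le1/A$. Put
\[
\alpha=a^\top\omega,\qquad b=\eta\bar c_n,\qquad\xi_i=\rho(\gamma)-\rho(\gamma-ib\alpha),\qquad\sigma_n^2=nE\xi_1^2.
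\]
Then $S_n(ib\omega)$ is a sum of $n$ independent copies of $\xi_i$. By \eqref{eq:Q},
\[
\sigma_n^2\ge\kappa nb^2U(\bar c_n)=\kappa\eta^2U(\bar c_n)^2.
\]
The following statements hold for $|i|,|k|\le L$ and large $n$ in the subsequence, with $C$ independent of $L$ and $\eta$.
\begin{itemize}
\item[(i)] By Lemma~\ref{lem:drift}, $n|E\xi_i|\le CL^2\eta^2U(\bar c_n)\le CL^2\eta\sigma_n$. In particular, $n(E\xi_i)^2=o(\sigma_n^2)$.
\item[(ii)] Both $|\xi_i|$ and $W_{m_n}(ib\omega)$ are at most $Lm_n\rho(\bar c_n)$, which is $o(\sigma_n)$.
\item[(iii)] By \eqref{eq:shift}, $E(\xi_i-\xi_k)^2=EQ((i-k)b\alpha,kb\alpha)=\{1+o(1)\}E\xi_{|i-k|}^2$.
\item[(iv)] For $i\ne k$, the ratio $nE\xi_{|i-k|}^2/\sigma_n^2$ is at least $1/4$, by \eqref{eq:Q} and the monotonicity of $Q_-$. It is at most $4L^2+o(1)$, by (iii) and the triangle inequality.
\end{itemize}

By the Lindeberg theorem, every further subsequence contains one along which $(S_n^\circ(ib\omega)/\sigma_n)_{|i|\le L}$ converges in law. The limit $(G_i)$ satisfies the hypotheses of Lemma~\ref{lem:argmax}, and $EG_i^2\ge1/4$ for $i\ne0$. Each such $G_i$ has density at most one.

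If $S_n\le W_{m_n}$ everywhere, then (i) and (ii) give $S_n^\circ(ib\omega)/\sigma_n\le CL^2\eta+o(1)$ for all $|i|\le L$. Consequently, along the subsequence,
\[
\limsup\pi_\rho(n,m_n)\le\frac1{L+1}+2CL^3\eta.
\]
Let $\eta\to0$ and then $L\to\infty$.
\end{proof}

\section{Proofs of Propositions and Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:p}]
Let $F(c)=E|a^\top c|^p$, which lies between two positive multiples of $\|c\|^p$. Put
\[
M_n=\max\Big\{0,\ \sup_{c\ne0}S_n(c)/F(c)\Big\}.
\]
By homogeneity and the uniform law of large numbers on the unit sphere, $W_m(c)/\{mF(c)\}\to1$ in probability as $m\to\infty$, uniformly in $c\ne0$. It therefore suffices to show that $M_n/m_n^*\to\Lambda_p$ in law and that $0<\Lambda_p<\infty$. This proves the theorem for $x>0$, and the case $x=0$ follows by monotonicity in $m$.

If $p=1$, then $S_n$ is concave and almost surely has gradient $T_0$ at zero. So $M_n=\sup_{t\neq0}t^\top T_0/F(t)$. Likewise $\Lambda_1=\sup_{t\neq0}G_1(t)/F(t)$, and the central limit theorem gives the claim. From now on let $p<1$.

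\emph{Step 1: convergence on bounded sets.} We show that $X_n\to G_p$ in law, in the uniform norm on $\{\|t\|\le R\}$. Put $r=Rc_n$.

Suppose that $p\ge1/2$. By \eqref{eq:linear}, $X_n(t)$ differs from $t^\top T_r/(nc_n)$ by a term that is uniformly $O_P(n^{-1/2}c_n^{p-3/2})=o_P(1)$. For $p>1/2$ we have $V(r)\to v_p$. For $p=1/2$ we have $V(r)\sim\frac12f(0)\log(1/r)$. In both cases $V(r)/(nc_n^2)\to v_p$. The summands of $T_r/(nc_n)$ are centered and are bounded by $O(1/m_n^*)$. Hence $T_r/(nc_n)\to N(0,v_p\Sigma)$ in law.

Suppose that $p<1/2$, so that $nc_n^2=\sqrt n\,c_n^{p+1/2}$. A change of variables shows that the variance of $X_n(t)-X_n(t')$ is
\[
E\Big[|a^\top(t-t')|^{2p+1}\int_\R(|u|^p-|u-1|^p)^2f\big(c_na^\top\{t+u(t'-t)\}\big)du\Big]+O(1/n),
\]
where the last term accounts for the mean. By dominated convergence, this tends to the corresponding variance for $G_p$. The summands are again bounded by $O(1/m_n^*)$, so the finite-dimensional laws converge.

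For tightness, split $\mu(ds)=p(1-p)s^{p-2}ds$ at $s=\varepsilon c_n$, where $0<\varepsilon<R$. By \eqref{eq:smalls}, the scales below $\varepsilon c_n$ contribute at most $C\sqrt R\,\varepsilon^p$ to $E\sup|X_n|$. The function $\psi_s(\gamma-a^\top c)$ vanishes unless $|\gamma|\le s+Ar$. So \eqref{eq:VC} gives
\[
E\sup_{\|c\|\le r}\|\nu_n\{a\psi_s(\gamma-a^\top c)\}\|\le C\sqrt{n(s+r)}.
\]
The scales above $\varepsilon c_n$ therefore contribute a Lipschitz function of $t$, whose Lipschitz constant has mean at most
\[
\frac{C}{\sqrt n\,c_n}\int_{\varepsilon c_n}^\infty\sqrt{s+r}\,s^{p-2}ds=C\int_\varepsilon^\infty\sqrt{s+R}\,s^{p-2}ds<\infty.
\]
As $\varepsilon$ is arbitrary, $X_n$ is asymptotically equicontinuous.

\emph{Step 2: small and large shifts.} For $0<r\le2$, the function $V(r)$ is at most $C$, $C\log(4/r)$ or $Cr^{2p-1}$, according as $p>1/2$, $p=1/2$ or $p<1/2$. Thus \eqref{eq:local} gives
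\[
E\sup_{\|t\|\le u}|X_n(t)|\le Cu^H(1+|\log u|)^{1/2},\qquad0<u\le2/c_n.
\]
In particular, Lemma~\ref{lem:loc} applies. Since $H>p$, summing over the shells with $u=2^{-i}\eta$, $i\geq0$, also gives
\begin{equation}\label{eq:small}
\lim_{\eta\to0}\limsup_nE\sup_{0<\|t\|\le\eta}|X_n(t)|/F(t)=0.
\end{equation}

Now $M_n/m_n^*$ is the positive part of the supremum of $S_n(c_nt)/\{nc_n^2F(t)\}$ over $t\ne0$. Restrict this supremum to $\eta\le\|t\|\le R$. By Step 1 and Lemma~\ref{lem:drift}, the restricted quantity converges in law to the corresponding restricted version of $\max(\Lambda_p,0)$. By Lemma~\ref{lem:loc}, \eqref{eq:small} and $S_n\le S_n^\circ$, the error caused by the restriction tends to zero in probability as $n\to\infty$ and then $\eta\to0$, $R\to\infty$. Hence $M_n/m_n^*$ is tight. The restricted limits increase to $\max(\Lambda_p,0)$, which is therefore finite and is the limit in law of $M_n/m_n^*$.

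\emph{Step 3: positivity.} Fix a unit vector $\omega$. If $\Lambda_p\le0$, then $G_p(i\eta\omega)\le CL^2\eta^2$ for $|i|\le L$. By self-similarity,
\[
P(\Lambda_p\le0)\le P\{G_p(i\omega)\le CL^2\eta^{2-H}\text{ for all }|i|\le L\}.
\]
As $\eta\to0$, the right side has limit at most $1/(L+1)$, by Lemma~\ref{lem:argmax}. Let $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:L2}]
Here $0<V(0)<\infty$, and the Cauchy--Schwarz inequality gives $\rho(r)=o(\sqrt r)$ as $r\to0$. Take $c_n=n^{-1/2}$.

\emph{Necessity.} By dominated convergence, $E\|T_{c_n}-T_0\|^2=o(n)$. Lemma~\ref{lem:drift}, \eqref{eq:linear} and the central limit theorem now show that
\[
\sup_{\|t\|\le1}S_n(c_nt)\to\sup_{\|t\|\le1}(t^\top Z-\lambda t^\top\Sigma t)\quad\text{in law},\qquad Z\sim N(0,V(0)\Sigma).
\]
The limit is almost surely positive and has unbounded support. By \eqref{eq:W}, condition \eqref{eq:ML} fails if the left side exceeds $Am_n\rho(c_n)$. So $\pi_\rho(n,m_n)$ stays away from one along any subsequence on which $m_n\rho(c_n)$ is bounded. It tends to zero if $m_n\rho(c_n)\to0$.

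\emph{Sufficiency.} We first show that $E\sup_{r>0}\|T_r\|\le C\sqrt n$. Condition on all $a_j$ and $|\gamma_j|$, and order the DIF items by decreasing $|\gamma_j|$. Then $T_r$ is obtained from $T_0$ by multiplying its summands by the factors $\min\{1,\rho'(r)/\rho'(|\gamma_j|)\}$, read as one if the denominator vanishes. These factors are nonincreasing in the chosen order. By summation by parts, $\|T_r\|$ is at most the largest norm of a partial sum of $T_0$. The signs are conditionally independent and symmetric, so Doob's inequality gives $E\sup_r\|T_r\|^2\le4E\|T_0\|^2\le Cn$.

Fix $R\ge1$ and put $r_i=2^{-i}Rc_n$. Apply \eqref{eq:linear} on each shell $r_{i+1}<\|c\|\le r_i$. There $\rho(\|c\|)\ge\rho(r_i)/2$ and $\|c\|/\rho(\|c\|)\le r_0/\rho(r_0)$. Hence
\[
E\sup_{0<\|c\|\le Rc_n}\frac{|S_n^\circ(c)|}{\rho(\|c\|)}\le\frac{C\sqrt n\,r_0}{\rho(r_0)}+C\sum_{i\ge0}\sqrt{nr_i}\le\frac{CR}{\rho(c_n)}.
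\]
The last step uses $n^{1/4}\le C/\rho(c_n)$.

If $m_n\rho(c_n)\to\infty$, this bound is $o(m_n)$. By \eqref{eq:W} and the law of large numbers, with probability tending to one $W_{m_n}(c)\ge\kappa m_n\rho(\|c\|)$ for all $c$. Thus $S_n\le S_n^\circ<W_{m_n}$ on $0<\|c\|\le Rc_n$ with probability tending to one. By \eqref{eq:local}, Lemma~\ref{lem:loc} applies to the remaining $c$. We obtain $\liminf\pi_\rho(n,m_n)\ge1-CR^{-1/2}$, and $R$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Constants may now also depend on the sequence $(m_n)$. Put $\ell_k=2^{-k}m_{16^k}$ for $k\ge0$. The convergence in the definition of regular variation is uniform for $t\in[1,16]$ \citep[Theorems 1.5.2 and 1.9.5]{bingham}. So $m_n$ lies between two fixed positive multiples of $2^k\ell_k$ whenever $16^k\le n<16^{k+1}$. Therefore \eqref{eq:series} converges if and only if $\sum_k\ell_k^{-2}<\infty$.

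\emph{Part (a).} Choose $b_k>0$ with $\sum_kb_k^2<\infty$ and $b_k\ell_k\to\infty$. One choice is $b_k=\ell_k^{-1}(\sum_{i\ge k}\ell_i^{-2})^{-1/4}$. The uniformly convergent series
\[
\rho(x)=\sum_{k\ge0}b_k2^k\min(|x|,4^{-k})
\]
defines a loss, and
\[
\int_0^1\rho'(x)^2dx=\sum_{k,l}b_kb_l2^{-|k-l|}\le3\sum_kb_k^2<\infty.
\]
For $16^k\le n<16^{k+1}$ we have $\rho(n^{-1/2})\ge b_k2^{-k}/4$. Hence $m_n\rho(n^{-1/2})\ge\kappa b_k\ell_k\to\infty$, and Theorem~\ref{thm:L2} applies.

\emph{Part (b).} Suppose that $\sum_k\ell_k^{-2}=\infty$. The ratio $\ell_{k+1}/\ell_k$ converges, and by the ratio test its limit is at most one. Thus
\begin{equation}\label{eq:growth}
\ell_{k+i}\le C2^{i/12}\ell_k\qquad(k,i\ge0).
\end{equation}
Suppose also that some loss has $\liminf_n\pi_\rho(n,m_n)>0$. We shall deduce that $\sum_k\ell_k^{-2}<\infty$, a contradiction.

With $U$ and $\bar c_n$ as in Lemma~\ref{lem:fail}, put
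\[
e_k=\bar c_{16^k},\quad U_k=U(e_k)=16^ke_k^2,\quad\rho_k=\rho(e_k),\quad y_k=U_k^{-1/2},\quad\Delta_k=y_k-y_{k+1}.
\]
Since $e_k$ decreases to zero, we have $U_k\le U_{k+1}\le16U_k$ and $0\le\Delta_k\le y_k$. By continuity of the loss, $\rho_k$ decreases to zero. Lemma~\ref{lem:fail} implies that
\begin{equation}\label{eq:one}
U_k\le C2^k\ell_k\rho_k.
\end{equation}
The mean value theorem gives $U_{k+1}-U_k\le2U_{k+1}^{3/2}\Delta_k\le CU_k^{3/2}\Delta_k$. By the Cauchy--Schwarz inequality and $e_k=4^{-k}U_k^{1/2}$,
\begin{equation}\label{eq:two}
\rho_k-\rho_{k+1}\le\sqrt{e_k(U_{k+1}-U_k)}\le C2^{-k}U_k\sqrt{\Delta_k}.
\end{equation}

We first bound $U_k$. Using $\Delta_k\le U_k^{-1/2}$ in \eqref{eq:two}, and then \eqref{eq:one}, we find
\[
\rho_k^{1/4}-\rho_{k+1}^{1/4}\le\frac{\rho_k-\rho_{k+1}}{\rho_k^{3/4}}\le C2^{-k}\Big(\frac{U_k}{\rho_k}\Big)^{3/4}\le C2^{-k/4}\ell_k^{3/4}.
\]
Sum this from $k$ to infinity, using \eqref{eq:growth} and $\rho_k\to0$. The result is $\rho_k\le C2^{-k}\ell_k^3$. Then \eqref{eq:one} gives $U_k\le C\ell_k^4$, that is, $\ell_k^{-2}\le Cy_k$. Another use of \eqref{eq:growth} yields
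\begin{equation}\label{eq:three}
\ell_k^{-2}\le C2^{i/6}y_{k+i}\qquad(k,i\ge0).
\end{equation}

Next, $\rho_k=\sum_{i\ge0}(\rho_{k+i}-\rho_{k+i+1})$ and $\sum_{i\ge0}2^{-i/2}<4$. So for each $k$ there is an $i=i(k)\ge0$ with $\rho_{k+i}-\rho_{k+i+1}\ge2^{-i/2}\rho_k/4$. Combining this with \eqref{eq:one} at index $k$ and \eqref{eq:two} at index $k+i$ gives
\begin{equation}\label{eq:four}
\ell_k^{-2}\le C2^{-i}(y_k/y_{k+i})^4\Delta_{k+i}.
\end{equation}
We claim that, for this $i$,
\begin{equation}\label{eq:five}
\ell_k^{-2}\le C2^{-i/8}(y_k-y_{k+i+1}).
\end{equation}
If $y_{k+i}\ge y_k/2$, this follows directly from \eqref{eq:four}. Otherwise $y_k\le2(y_k-y_{k+i+1})$. In that case, multiply \eqref{eq:four} by the cube of \eqref{eq:three} and use $\Delta_{k+i}\le y_{k+i}$. This gives $\ell_k^{-8}\le C2^{-i/2}y_k^4$, which again proves \eqref{eq:five}.

Finally, bound the right side of \eqref{eq:five} by its sum over all $i\ge0$. The sum over $k$ then telescopes:
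\[
\sum_k\ell_k^{-2}\le C\sum_{i\ge0}2^{-i/8}\sum_{k\ge0}(y_k-y_{k+i+1})\le Cy_0\sum_{i\ge0}(i+1)2^{-i/8}<\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The series \eqref{eq:series} diverges for $m_n=\lceil Cn^{1/4}\{\log(n+1)\}^{1/2}\rceil$. The first statement follows from Theorem~\ref{thm:main}(b) and monotonicity in $m$. The integrand in \eqref{eq:logloss} is nonincreasing on $(0,1]$ because $b\le1$, and it is square integrable because $b>1/2$. Also $\rho(x)\sim2\sqrt x\{\log(1/x)\}^{-b}$ as $x\downarrow0$. Now apply Theorem~\ref{thm:L2}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
The criterion is concave between consecutive ratios $\tilde\gamma_k/\tilde a_k$. It is nonincreasing to the left of the smallest ratio and nondecreasing to the right of the largest. So its minimum is attained at one of the ratios. The same holds for $h$ and the ratios $\gamma_k/a_k$.

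The quantities $\gamma_j-a_j\gamma_k/a_k$ and $\beta+\gamma_k/a_k$ are unchanged by a shift, so Step 1 estimates them consistently. By continuity of $\rho$, the value compared for item $k$ in Step 2 converges in probability to $h(\gamma_k/a_k)$. There are finitely many items. Hence, with probability tending to one, $\gamma_{\hat k}/a_{\hat k}$ is a global minimizer of $h$. Both conclusions follow.
\end{proof}

\end{document}
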